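# Packing Element-Disjoint Trees That Span Almost All Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-element-connected graph with at most $\tau$ terminals has $\Omega(k/\log\tau)$ element-disjoint Steiner trees, and the logarithmic loss is unavoidable. We ask how much of this loss remains when each tree may omit a fraction $\varepsilon$ of the terminals. For $1/\tau\le\varepsilon\le1/2$ we show that the worst-case number of such trees is
$$\Theta\Big(1+\frac{k}{\log\log\tau+\log(1/\varepsilon)}\Big),$$
and we find them in randomized polynomial time. Thus, for trees that span 99% of the terminals, the loss drops to $\log\log\tau$ but not to a constant. We also prove a version for local connectivities. In an $n$-node graph with root $r$, we find element-disjoint trees through $r$ such that each terminal $t$ lies in $\Omega(\kappa(t,r)/\log\log n)$ of them in expectation, where $\kappa$ denotes element connectivity. With high probability the bound holds simultaneously for all terminals with $\kappa(t,r)\ge C\log n$, for an absolute constant $C$.

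**Key words and phrases:** Packing, Steiner trees, element connectivity, spider decompositions, randomized algorithms

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected simple graph on $n$ nodes, and let $T\subseteq V$ be a set of at least four *terminals*. The other nodes are *Steiner nodes*, and the edges and Steiner nodes are the *elements* of $G$. For terminals $s$ and $t$, let $\kappa(s,t)$ be the largest number of $s,t$-paths no two of which share an element. The graph is *$k$-element connected* if $\kappa(s,t)\ge k$ for all distinct $s,t\in T$. A *packing* is a family of trees of $G$ no two of which share an element. Following [Cheriyan and Salavatipour 2007], we write **IUV** for the problem of finding a largest packing of Steiner trees, that is, of trees containing all of $T$. The symbol $\log$ denotes the logarithm to base two.

Cheriyan and Salavatipour proved that a $k$-element-connected graph has a packing of $\Omega(k/\log n)$ Steiner trees. They make the graph bipartite by a reduction due to [Hind and Oellermann 1996], and then color the Steiner nodes uniformly at random, in the spirit of [Feige et al. 2002]. The bound $\Omega(k/\log|T|)$ and a deterministic algorithm are given in [Călinescu et al. 2009]. The logarithm is needed, since connectivity $\Omega(\log n)$ does not guarantee even two Steiner trees [Bang-Jensen and Thomassé 2003].

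In instances that come from set cover, the logarithm is caused by the last few terminals. Suppose that one terminal is adjacent to all Steiner nodes, and that every terminal has $k$ Steiner neighbors. In a random coloring with $k/\ln(1/\varepsilon)$ colors, each color connects all but an $\varepsilon$ fraction of the terminals in expectation. This suggests the following question.

*Does every $k$-element-connected graph have $\Omega(k)$ element-disjoint trees that each contain 99% of the terminals?*

Call a tree an *$\varepsilon$-partial Steiner tree* if it contains at least $(1-\varepsilon)|T|$ terminals. By *partial* **IUV** we mean the problem of packing such trees. Different trees may omit different terminals.

We can also ask the question from the point of view of a terminal. Fix a *root* $r\in T$, and call a packing *rooted* if all its trees contain $r$. In *rooted* **IUV** we seek a rooted packing in which each terminal $t\ne r$ lies in many trees. It cannot lie in more than $\kappa(t,r)$. This version suits broadcasting, one of the original motivations for packing Steiner trees. If the root sends one symbol of an erasure code down each tree, then only the number of trees that reach a terminal matters, and all other nodes merely forward what they receive.

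Losses smaller than $\log|T|$ are known for **IUV** on restricted graphs. These include bipartite instances whose Steiner nodes have bounded degree [Frank et al. 2003] (see [Bérczi et al. 2026] for an extension to polymatroids) and planar graphs [Aazami et al. 2012; Chekuri and Korula 2014]. For edge-disjoint Steiner trees the loss is a constant [Lau 2004; DeVos et al. 2016]. The arc-disjoint analogue of rooted **IUV** has no loss at all in Eulerian digraphs [Bang-Jensen et al. 1995].

Trees that omit terminals have mostly been studied one at a time, in budgeted node-weighted Steiner tree problems. The algorithms of [Moss and Rabani 2007; Bateni et al. 2013] rest on a fractional packing of rooted trees that loses a factor $O(\log n)$. Kortsarz and Nutov [2011] proved that the budgeted problem is hard to approximate within $\Omega(\log\log n)$, and our examples borrow their idea of composing set cover instances recursively. For integral packings in general graphs, we know of no earlier bound for partial trees better than the bound $\Omega(k/\log|T|)$ inherited from **IUV**.

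The answer to the question above is no, but it fails only by a factor $\log\log|T|$. Our main result determines the whole trade-off.

**THEOREM 1.1.** *Let $0<\varepsilon\le1/2$.*

*(a) There is a randomized polynomial-time algorithm that, given a $k$-element-connected graph, finds with probability at least $1/2$ a packing of*
$$\Omega\Big(\frac{k}{\log\log|T|+\log(1/\varepsilon)}\Big)$$
*$\varepsilon$-partial Steiner trees.*

*(b) For all integers $k\ge1$ and $\tau\ge\max\{4,1/\varepsilon\}$, there is a $k$-element-connected graph with at most $\tau$ terminals in which every packing of $\varepsilon$-partial Steiner trees has size*
$$O\Big(1+\frac{k}{\log\log\tau+\log(1/\varepsilon)}\Big).$$

Taking $\varepsilon=1/(2|T|)$ in part (a) recovers the known bound for **IUV**. Our second result needs no assumption on the global connectivity.

**THEOREM 1.2.** *(a) There is a randomized polynomial-time algorithm that finds a rooted packing in which each terminal $t\ne r$ lies in $\Omega(\kappa(t,r)/\log\log n)$ trees in expectation. Moreover, with probability at least $1-1/n$, every terminal with $\kappa(t,r)\ge C\log n$ lies in $\Omega(\kappa(t,r)/\log\log n)$ trees, where $C$ is an absolute constant.*

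*(b) For all integers $\tau\ge4$ and $k$ with $\log\log\tau\le k\le\tau$, there is a rooted $k$-element-connected graph with $O(\tau^2)$ nodes such that, in every rooted packing, the non-root terminals lie in $O(k/\log\log\tau)$ trees on average.*

*(c) For infinitely many $n$ there is a rooted $k$-element-connected graph on $n$ nodes, with $k=\Theta(\log n/\log\log\log n)$, such that every rooted packing leaves some terminal in only $O(k/(\log\log n)^2)$ trees.*

Thus the factor $\log\log n$ in part (a) is optimal, and the threshold $C\log n$ is optimal up to a factor $O(\log\log\log n)$.

We now outline the algorithm. Uniform random coloring of a bipartite instance does not suffice. Place the terminals on a line, and give each consecutive pair $k$ common Steiner neighbors. With $q\ge2$ colors, a given color is absent between a given pair with probability at least $4^{-k/q}$. So its components are likely to be small unless $k/q=\Omega(\log|T|)$. The coloring must therefore give a single color to some long paths. At the same time, it must show each terminal $\Omega(k)$ independent colors.

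In Section 2 we arrange the terminals in levels, $O(\log|T|)$ of them in the setting of Theorem 1.1. Each terminal gets $\Omega(k)$ disjoint routes to terminals of higher levels. Routes of different levels overlap, but a route of a higher level meets at most four of the routes of any lower terminal.

In Section 3 we build the routes from the top level down, stopping each one where it first runs into an earlier one. Each resulting segment tosses a coin. It either copies the color of the segment it ran into, or takes a random color from its own terminal. Copying lets a terminal receive colors, while the random choices keep the colors seen by lower terminals independent. A given color fails to advance one step toward the root with probability $e^{-\Omega(k/q)}$, and it needs only $O(\log|T|)$ steps. Hence $k/q=O(\log\log|T|+\log(1/\varepsilon))$ is enough.

Section 4 derives the algorithmic statements, and Section 5 gives the examples.

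In the proofs we assume that no two terminals are adjacent. This is arranged by subdividing edges, which preserves $\kappa$. A packing in the subdivided graph gives one in $G$ with the same terminals in each tree. We continue to write $n$ for the original number of nodes.

## 2. REDUCING THE GRAPH TO LAYERS OF SPIDERS

Let $W=V-T$. Define a graph $\Gamma$ on $W$ by joining two nodes if they are adjacent in $G$ or have a common terminal neighbor. A subset of $W$ *touches* a terminal if it contains a neighbor of that terminal.

A *block partition* is a partition $\mathcal P$ of $W$ into sets, called *blocks*, that are connected in $\Gamma$. Let $\Gamma/\mathcal P$ be the simple graph obtained by contracting every block. By the definition of $\Gamma$,
$$\text{the blocks that touch a given terminal form a clique in }\Gamma/\mathcal P. \tag{1}$$

A *spider* consists of a *center* $z\in W$, a set of at least two terminals called its *feet*, and one *leg* for each foot $t$. The leg is a path of $\Gamma$ from a neighbor of $t$ to $z$, and it may consist of $z$ alone. Legs of different feet have only $z$ in common. The nodes of a spider are the nodes of its legs, so node-disjoint spiders may share feet.

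Fix a root $r$ and a set $T_1\subseteq T$ that contains $r$ and at least one other terminal. Give each $t\in T_1-r$ an integer *demand* $k_t$ with $1\le k_t\le\kappa(t,r)$. Let $\nu$ be the number of distinct demands.

**THEOREM 2.1.** *In polynomial time one can find an integer $\ell\le\nu(1+8\ln|T|)$, sets $T_1\supset T_2\supset\dots\supset T_{\ell+1}=\{r\}$, block partitions $\mathcal P_1,\dots,\mathcal P_\ell$, and families of spiders $\mathcal S_1,\dots,\mathcal S_\ell$ with the following properties, where $L_j=T_j-T_{j+1}$.*

*(i) If $t\in L_j$ and $s\in T_{j+1}-r$, then $k_t\le k_s$.*

*(ii) The spiders of $\mathcal S_j$ are node-disjoint. Each lies in one block of $\mathcal P_j$ and has a foot in $T_{j+1}$.*

*(iii) Each $t\in L_j$ is a foot of at least $k_t/2$ spiders of $\mathcal S_j$, and these lie in distinct blocks of $\mathcal P_j$.*

*(iv) For all $i\le j$ and $u\in T$, each leg of a spider of $\mathcal S_j$ meets at most two of the blocks of $\mathcal P_i$ that touch $u$.*

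For a single layer, this is essentially the spider decomposition of [Chuzhoy and Khanna 2008], which Chekuri and Korula derived from the following lemma. The new property is (iv), which controls how different layers overlap.

**LEMMA 2.2** [Chekuri and Korula 2014]. *Let $e$ be an edge between two Steiner nodes. Then deleting $e$ preserves $\kappa(s,t)$ for all pairs of terminals, or contracting $e$ does.*

Let $r\in T'\subseteq T_1$. Call a block partition $\mathcal P$ *good for $T'$* if, for each $t\in T'-r$, the graph $\Gamma/\mathcal P$ has $k_t$ node-disjoint paths that start at blocks touching $t$ and end at blocks touching $r$. The partition $\mathcal P_0$ into singletons is good for $T_1$, as we see by dropping the terminals from $k_t$ element-disjoint $t,r$-paths of $G$.

**LEMMA 2.3.** *If $\mathcal P$ is good for $T'$, then in polynomial time one can merge blocks of $\mathcal P$ to obtain a block partition $\mathcal P'$ such that $\mathcal P'$ is good for $T'$ and, for each $t\in T'-r$, at least $k_t$ of its blocks touch both $t$ and another terminal of $T'$.*

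PROOF. Add the terminals of $T'$ to $\Gamma/\mathcal P$, joining each to the blocks that touch it, and regard the blocks as Steiner nodes. In this graph $\kappa(t,r)\ge k_t$ for all $t\in T'-r$.

Apply Lemma 2.2 until no two Steiner nodes are adjacent, using maximum flow computations to choose between deletion and contraction. The remaining Steiner nodes form a block partition $\mathcal P'$, and each terminal is adjacent to exactly the blocks that touch it.

Take $k_t$ element-disjoint $t,r$-paths in the final graph. They alternate between terminals and blocks, so their first blocks are $k_t$ distinct blocks that touch $t$ and another terminal of $T'$. By (1), dropping the terminals leaves node-disjoint paths in $\Gamma/\mathcal P'$. Hence $\mathcal P'$ is good for $T'$. $\square$

Call an indexed family of paths *matched* if every path has the same last node as some other path, and every node that lies on two of the paths is the last node of both. The next lemma is the decomposition of [Klein and Ravi 1995], in the form that we need.

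**LEMMA 2.4.** *Let $(v_t:t\in R)$ be nodes of a connected graph, not necessarily distinct, with $|R|\ge2$. In polynomial time one can find a matched family $(Q_t:t\in R)$ in which $Q_t$ starts at $v_t$.*

PROOF. Put a token on $v_t$ for each $t$, and take a rooted spanning tree. Let $v$ be a deepest node whose subtree holds at least two tokens, and send these tokens to $v$ along the tree. Their paths meet only at $v$.

If no other token exists, we are done. If exactly one exists, send it to $v$ as well. Otherwise, delete the subtree of $v$ and repeat. $\square$

**LEMMA 2.5.** *Let $\mathcal P_0,\mathcal P_1,\dots,\mathcal P_j$ be block partitions, each refining the next, where $\mathcal P_0$ consists of singletons. Let $B\in\mathcal P_j$, and let $R$ be a set of at least two terminals touched by $B$. In polynomial time one can find node-disjoint spiders in $B$ whose sets of feet partition $R$ and whose legs satisfy (iv).*

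PROOF. For each $t\in R$, fix a neighbor $w_t\in B$ of $t$. For $i=j,j-1,\dots,0$ we construct a matched family $(Q^i_t:t\in R)$ of *induced* paths in $\Gamma/\mathcal P_i$. The path $Q_t^i$ will start at the block containing $w_t$. For $i<j$, each of its blocks will lie inside a block of $Q_t^{i+1}$.

For $i=j$, every path consists of $B$ alone. Now suppose that the paths $Q^{i+1}_t$ are given. Let $Z$ be the last block of one of them, and let $R_Z$ index the paths that end at $Z$. Then $|R_Z|\ge2$.

For $t\in R_Z$, the union of the blocks of $Q_t^{i+1}$ is connected in $\Gamma$. Inside this union, take a path of $\Gamma/\mathcal P_i$ that starts at the block of $w_t$ and stops at the first block $v_t$ contained in $Z$. The blocks of $\mathcal P_i$ inside $Z$ induce a connected graph. Apply Lemma 2.4 to this graph and the nodes $(v_t:t\in R_Z)$, and append the resulting paths to those just chosen.

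After this is done for every $Z$, the new family is matched. Indeed, the part of a new path before $v_t$ lies in non-last blocks of $Q_t^{i+1}$, which no other path uses. The remaining parts are matched within each $Z$.

Finally, let $Q_t^i$ be a shortest path between the two ends of the new path, in the subgraph induced by its nodes. This makes the path induced and keeps the family matched.

The paths $Q_t^0$, grouped by their last nodes, are the legs of the required spiders. For each $i\le j$, the leg $Q_t^0$ meets only those blocks of $\mathcal P_i$ that lie on $Q_t^i$. An induced path contains at most two nodes of a clique, so (1) gives (iv). $\square$

PROOF OF THEOREM 2.1. At the start of stage $j\ge1$ we have a set $T_j\ne\{r\}$ and a partition $\mathcal P_{j-1}$ that is good for $T_j$. Obtain $\mathcal P_j$ from Lemma 2.3. To each block that touches at least two terminals of $T_j$, apply Lemma 2.5, with $R$ the set of all terminals of $T_j$ that it touches. Every $t\in T_j-r$ is then a foot of at least $k_t$ spiders, all in distinct blocks.

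Let $k$ be the smallest demand in $T_j-r$, and let $U$ be the set of terminals of $T_j-r$ with this demand. For each $t\in U$, choose $k$ of its spiders, and for each of them draw an arc from $t$ to another foot.

Split $U$ into four classes so that at most $k|U|/4$ arcs have both ends in one class. This can be done greedily, by putting each terminal in the class to which it has the fewest arcs so far, counting both directions. At most $|U|/2$ terminals are tails of more than $k/2$ arcs inside their class. Hence some class contains at least $|U|/8$ of the other terminals. Let these terminals form $L_j$.

Set $T_{j+1}=T_j-L_j$, and let $\mathcal S_j$ consist of the spiders of this stage that have a foot in $T_{j+1}$. Each $t\in L_j$ has at least $k/2$ arcs into $T_{j+1}$, which gives (iii). Properties (i), (ii) and (iv) hold by construction, and $\mathcal P_j$ is good for $T_{j+1}$.

Each stage removes at least an eighth of the remaining terminals of smallest demand. So each demand value is exhausted within $1+8\ln|T|$ stages. $\square$

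## 3. COLORING THE SPIDERS

This section proves the result from which both algorithms follow. We keep the notation of Section 2. Fix $h\ge\nu(1+8\ln|T|)$ and $0<\delta\le1/2$, and let $\lambda$ be a power of two with
$$\lambda\ge256\ln(3h/\delta). \tag{2}$$
Assume that every demand is a power of two and is at least $\lambda$. Put $q_t=k_t/\lambda$ for $t\in T_1-r$, and let $q=q_r$ be the largest of these numbers.

Given trees $F_0,\dots,F_{q-1}$, we say that $t$ *misses* a residue $c\in\{0,\dots,q_t-1\}$ if $t$ lies in no tree $F_\gamma$ with $\gamma\equiv c\pmod{q_t}$. When all demands are equal, this just means $t\notin F_c$.

**THEOREM 3.1.** *Under these assumptions, a randomized polynomial-time algorithm finds a rooted packing $F_0,\dots,F_{q-1}$ with the following properties.*

*(a) Each $t\in T_1-r$ misses each residue with probability at most $\delta$.*

*(b) For every $K>0$, with probability at least $1-2|T|e^{-\delta K/256}$, every $t\in T_1-r$ with $k_t\ge K$ misses at most $\delta q_t$ residues.*

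The proof occupies the rest of the section. Apply Theorem 2.1. The terminals of $L_j$ have *level* $j$, and $r$ has level $\ell+1$. By (i), $q_t$ divides $q_u$ whenever $u$ has a higher level than $t$.

*Cutting the spiders into pieces.* We create *pieces* of two kinds, ports and segments. Each piece has a terminal as its *owner*, and its level is the level of its owner.

Process the spiders of $\mathcal S_\ell,\mathcal S_{\ell-1},\dots,\mathcal S_1$ in this order. For $S\in\mathcal S_j$, choose a foot $s\in T_{j+1}$ and call it the *exit* of $S$. Create the *port* of $S$, a piece with owner $s$ and no nodes. Then, for each foot $t\in L_j$ of $S$ in turn, make the following definitions.

- The *route* of $t$ in $S$ is the leg of $t$ followed by the reversed leg of $s$. It is a path of $\Gamma$ from a neighbor of $t$ to a neighbor of $s$.
- The *segment* $X(t,S)$ is the longest initial part of this route that avoids all segments created earlier. It may be empty, and its owner is $t$.
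- If $X(t,S)$ is the whole route, its *parent* is the port of $S$. Otherwise, its parent is the segment that contains the next node of the route.

The segments are pairwise node-disjoint. A parent is created before its child, and its level is at least that of its child. Ports have no parents.

Starting from $X(t,S)$, follow parents until reaching a piece of level greater than $j$. Call this piece the *anchor* $A(t,S)$. Let $Y(t,S)$ be the set of segments visited before it, including $X(t,S)$.

**LEMMA 3.2.** *Let $t\in L_j$. Each set $Y(t,S)$ consists of one or two segments created for $S$. Moreover, there is a set $\Sigma_t$ of at least $k_t/8$ spiders of $\mathcal S_j$ with foot $t$ whose anchors $A(t,S)$ are distinct.*

PROOF. Suppose that the parent of $X(t,S)$ has level $j$. The spiders of $\mathcal S_j$ are disjoint, so this parent is $X(t',S)$ for another foot $t'$. Two routes in $S$ share exactly the leg of the exit. Thus $X(t',S)$ contains a node of that leg, and, being an initial part of its route, it contains the center of $S$.

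If the parent of $X(t',S)$ also had level $j$, then by the same argument it too would contain the center. This is impossible, as segments are disjoint. The first statement follows.

Consequently, $A(t,S)$ is either the port of $S$ or a segment of level greater than $j$ that contains a node of $S$. Such a segment lies in two legs of a spider of a higher layer. By (iv), it meets at most four of the blocks of $\mathcal P_j$ that touch $t$. By (iii), $t$ is a foot of at least $k_t/2$ spiders of $\mathcal S_j$, and they lie in distinct blocks touching $t$. So each piece is the anchor for at most four of them. $\square$

*The random coloring.* Give each piece an independent *label*. For a piece with owner $u$, the label is the symbol $*$ with probability $1/2$, and is otherwise a uniformly random number in $\{0,\dots,q_u-1\}$.

A *slot* is a pair $(t,c)$ with $t\in T_1$ and $0\le c<q_t$. Its level is the level of $t$. A spider $S\in\Sigma_t$ is *open for $t$* if every segment of $Y(t,S)$ has label $*$. If $S$ is open for $t$, and $A(t,S)$ has owner $u$ and a numerical label $c'$, we draw a *link*
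$$(t,\ c'\bmod q_t)\ \longrightarrow\ (u,c').$$
Every link leads to a higher level. A slot is *live* if a directed path of links, possibly empty, leads from it to a slot of $r$.

We assign colors from $\{0,\dots,q-1\}$, one level at a time from the top. At each level we first color the live slots. The slot $(r,c)$ gets color $c$, and any other live slot gets the color of some live slot to which it has a link. We then color the pieces of that level, in order of creation.

- A piece with owner $u$ and numerical label $c$ gets the color of $(u,c)$, if that slot is live.
- A piece with label $*$ gets the color of its parent, if it has a colored parent.

All other pieces stay uncolored. Let $W_\gamma$ be the union of the segments of color $\gamma$, and let $F_\gamma$ be a spanning tree of the component of $G[T\cup W_\gamma]$ that contains $r$. The sets $W_\gamma$ are disjoint and no two terminals are adjacent, so these trees form a rooted packing. The whole construction takes polynomial time.

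**LEMMA 3.3.** *If the slot $(t,c)$ is live and has color $\gamma$, then $\gamma\equiv c\pmod{q_t}$ and $t\in F_\gamma$.*

PROOF. The congruence follows by induction along the links, because $q_t$ divides $q_u$ whenever a link leads from a slot of $t$ to a slot of $u$.

Consider the components of $G[T\cup W_\gamma]$. Two nodes of $W_\gamma$ that are adjacent in $\Gamma$ lie in the same component. So the owner and all the nodes of a piece of color $\gamma$ lie in one component, which we call the component of the piece.

A segment with color $\gamma$ and label $*$ has the same component as its parent. Indeed, either its route continues to a node of the parent, or the route ends at a neighbor of the owner of the parent port.

We show by downward induction on the level that every piece of color $\gamma$, and the terminal of every slot of color $\gamma$, is in the component of $r$. This is clear for the slots of $r$. Suppose that another slot $(t,c)$ receives color $\gamma$ through the link given by $S$. Then $A(t,S)$ has color $\gamma$, and by induction it is in the component of $r$. The segments of $Y(t,S)$ copy this color, so they and $t$ are in that component too.

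Now consider the pieces of color $\gamma$ on the same level, in order of creation. A piece with a numerical label is in the component of $r$ because its owner is. A piece with label $*$ is there because its parent is. $\square$

It remains to bound the probability that a slot is not live. Different terminals may share anchors, so the order in which we examine the labels matters.

**LEMMA 3.4.** *Each slot fails to be live with probability at most $2he^{-\lambda/64}$.*

PROOF. We search for a path of links, examining labels only when needed. At a slot $(t,c)$ of level $j\le\ell$, one step of the search is as follows.

1. Read the labels of the segments in $Y(t,S)$, for all $S\in\Sigma_t$.
2. Go through the anchors of the open spiders *in nondecreasing order of level*. For each one, ask only whether its label is a number congruent to $c$ modulo $q_t$.
3. At the first positive answer, read that label and follow the corresponding link. If there is no positive answer, the search fails.

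Whenever the search arrives at a slot of level $j$, the following two statements hold.

- No label of a piece of level greater than $j$ has been examined.
- For every piece of level $j$, with at most one exception, we know at most that its label avoids certain numbers.

Both are true at the start. Suppose that a step leads from level $j$ to level $j'$. The labels read in item 1 have level $j<j'$. By the ordering in item 2, all the anchors examined have level at most $j'$, and all but the last gave a negative answer. So both statements hold at level $j'$.

Condition on the history of the search up to its arrival at $(t,c)$. Each answer so far concerns a single label, so the labels are still independent. Each non-exceptional piece of level $j$ has label $*$ with probability at least $1/2$. Each anchor $A(t,S)$ would give a positive answer with probability exactly $1/(2q_t)$.

By Lemma 3.2, the sets $Y(t,S)\cup\{A(t,S)\}$ for $S\in\Sigma_t$ are pairwise disjoint, and at most one of them contains the exceptional piece. Hence each of at least $k_t/8-1$ spiders, independently, is open and has an anchor with a positive answer with probability at least $1/(8q_t)$. The step fails with probability at most
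$$\Big(1-\frac1{8q_t}\Big)^{k_t/8-1}\le e^{1/8-\lambda/64}\le 2e^{-\lambda/64}.$$
If no step fails, the search reaches a slot of $r$ within $\ell\le h$ steps. $\square$

PROOF OF THEOREM 3.1. Part (a) follows from Lemmas 3.3 and 3.4, since (2) gives $2he^{-\lambda/64}\le\delta$.

For part (b), first reveal the set $\mathcal Z$ of pieces with label $*$. Call $S\in\Sigma_u$ *useful for $u$* if it is open for $u$ and $A(u,S)\notin\mathcal Z$. For fixed $u$, these events are independent and each has probability at least $1/8$. So the expected number of useful spiders is at least $k_u/64$. By the Chernoff bound, there are fewer than $k_u/128$ with probability at most $e^{-k_u/512}$.

Thus, except with probability $|T|e^{-K/512}\le|T|e^{-\delta K/256}$, every $u\in T_1-r$ with $k_u\ge K$ has at least $k_u/128$ useful spiders. Condition on such a set $\mathcal Z$. The remaining labels are independent uniform numbers.

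Fix $t$ with $k_t\ge K$. By (i), every non-root terminal of higher level also has demand at least $K$. Run the search of Lemma 3.4 from $(t,c)$. On arrival at a slot of $u$, the numerical labels of the anchors of $u$ are still unexamined. So the step fails with probability at most $(1-1/q_u)^{k_u/128}\le e^{-\lambda/128}$. Therefore $(t,c)$ fails to be live with probability at most $\beta=he^{-\lambda/128}$.

We claim that for every set $J$ of residues modulo $q_t$,
$$\Pr[\text{no slot }(t,c)\text{ with }c\in J\text{ is live}\mid\mathcal Z]\le\beta^{|J|}. \tag{3}$$
This would be immediate if each $c\in J$ had its own independent copy of the numerical labels. We pass to that experiment one piece $X$ at a time, and show that no such change decreases the probability in (3).

Fix all other labels and copies. If some $(t,c)$ with $c\in J$ is live without the links that have $X$ as their anchor, then the probability is zero both before and after the change. Otherwise, let $p_c$ be the probability that the label of $X$ makes $(t,c)$ live. Any such label is congruent to $c$ modulo $q_t$, so with a shared label these events are disjoint. The change therefore replaces $1-\sum_{c\in J}p_c$ by $\prod_{c\in J}(1-p_c)$, which is at least as large. This proves (3).

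Let $x=\lceil\delta q_t\rceil$. By (2) we have $e\beta/\delta\le e^{-\lambda/256}$. So the probability that at least $x$ slots of $t$ are not live is at most
$$\binom{q_t}{x}\beta^x\le\Big(\frac{e\beta}{\delta}\Big)^x\le e^{-\lambda x/256}\le e^{-\delta K/256}.$$
A union bound over $t$, together with Lemma 3.3, completes the proof. $\square$

## 4. PARTIAL IUV AND ROOTED IUV

PROOF OF THEOREM 1.1(a). Choose any root and let $T_1=T$. Put $h=1+8\ln|T|$ and $\delta=\varepsilon/4$, and let $\lambda$ be the least power of two satisfying (2). Then $\lambda=O(\log\log|T|+\log(1/\varepsilon))$. If $k<\lambda$, a single spanning tree suffices.

Otherwise, let every demand be the largest power of two not exceeding $k$, so that $\nu=1$. Theorem 3.1 gives $q\ge k/(2\lambda)$ trees, each of which omits at most $\varepsilon|T|/4$ terminals in expectation. By Markov's inequality, each tree fails to be $\varepsilon$-partial with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ more than half of the trees are $\varepsilon$-partial. We output those trees. $\square$

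*Remark.* The same proof works for arbitrary nonnegative weights on the terminals, with each tree omitting at most an $\varepsilon$ fraction of the total weight.

PROOF OF THEOREM 1.2(a). Put $h=(1+\log n)(1+8\ln n)$ and $\delta=1/2$, and let $\lambda=O(\log\log n)$ be the least power of two satisfying (2). Let $T_1$ consist of $r$ and the terminals with $\kappa(t,r)\ge\lambda$. If $T_1=\{r\}$, output a spanning tree.

Otherwise, let $k_t$ be the largest power of two not exceeding $\kappa(t,r)$. Since $\kappa(t,r)<n$, we have $\nu\le1+\log n$, so Theorem 3.1 applies. By part (a) of that theorem, each $t\in T_1-r$ lies in at least $q_t/2\ge\kappa(t,r)/(4\lambda)$ trees in expectation.

Apply part (b) with $K=1536\ln n$. With probability at least $1-2/n^2\ge1-1/n$, every terminal with $\kappa(t,r)\ge2K$ lies in at least $\kappa(t,r)/(4\lambda)$ trees.

Finally, while some terminal lies in no tree, take a shortest path from it to the union of the trees, and add this path to a tree that contains its last node. The trees remain element-disjoint. Now each $t\notin T_1$ lies in at least one tree, and $1>\kappa(t,r)/\lambda$. $\square$

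## 5. TIGHTNESS

Let $\sigma,m,D$ be positive integers. A *gadget* at a terminal $\rho$ has $4\sigma$ groups of $m$ new Steiner nodes, all adjacent to $\rho$. For each choice of $2\sigma$ groups it has a new terminal, a *child* of $\rho$, adjacent to all nodes of those groups. The number of children is $b=\binom{4\sigma}{2\sigma}$, and $\max\{6,4\sigma\}\le b\le16^\sigma$.

Start with the root $r$ at depth $0$, and attach a gadget to every terminal of depth less than $D$, placing its children at the next depth. Call the resulting graph $G(\sigma,m,D)$.

Each child is joined to its parent by $2\sigma m$ element-disjoint paths. So deleting fewer than $2\sigma m$ elements separates no two terminals, and by Menger's theorem the graph is $2\sigma m$-element connected. It has $b^D$ terminals of depth $D$, and fewer than $b^D/(b-1)$ other terminals.

**LEMMA 5.1.** *Consider a rooted packing of $q$ trees in $G(\sigma,m,D)$. Let $a_i$ be the average number of trees that contain a terminal of depth $i$. Then*
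$$a_D-4m\le(1-3^{-\sigma})^D(q-4m).$$

PROOF. Let $\rho$ be a terminal of depth $i<D$ that lies in $y$ trees. Every tree contains $r$. So a tree that contains a child of $\rho$ must contain $\rho$, and also a neighbor of that child in the gadget at $\rho$.

The gadget has $4\sigma m$ Steiner nodes, so at most $4m$ trees use more than $\sigma$ of them. A tree that uses at most $\sigma$ meets at most $\sigma$ groups. It therefore omits a uniformly random child with probability at least
$$\prod_{x=0}^{\sigma-1}\frac{2\sigma-x}{4\sigma-x}\ge3^{-\sigma}.$$
Hence the children of $\rho$ lie in at most $y-3^{-\sigma}(y-4m)$ trees on average. This also holds when $y<4m$. Averaging over $\rho$ gives $a_{i+1}-4m\le(1-3^{-\sigma})(a_i-4m)$, and $a_0=q$. $\square$

PROOF OF THEOREM 1.1(b). Let $\Lambda=\log\log\tau+\log(1/\varepsilon)$ and $\sigma=\lfloor\Lambda/20\rfloor$. If $\sigma=0$, take the complete bipartite graph with four terminals and $k$ Steiner nodes. A packing in it has at most $k$ trees with two or more terminals.

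Now let $\sigma\ge1$. Since $\Lambda\le2\log\tau$, we have $\sigma\le(\log\tau)/10$. Put
$$m=\Big\lceil\frac k{2\sigma}\Big\rceil,\qquad D=\Big\lfloor\frac{\log\tau}{5\sigma}\Big\rfloor\ge\frac{\log\tau}{10\sigma}.$$
The graph $G(\sigma,m,D)$ is $k$-element connected and has at most $\frac65\,16^{\sigma D}\le\frac65\tau^{4/5}\le\tau$ terminals. Since $\log\tau=\varepsilon2^{\Lambda}\ge\varepsilon2^{20\sigma}$,
$$3^{-\sigma}D\ge\frac{\varepsilon\,2^{20\sigma}}{10\sigma3^\sigma}\ge3\varepsilon\sigma. \tag{4}$$

Consider a packing of $q$ $\varepsilon$-partial Steiner trees. Each contains at least half of the terminals, so it uses a Steiner node of the gadget at $r$. We may therefore add $r$ to every tree that lacks it, and obtain a rooted packing.

At least $5/6$ of the terminals have depth $D$, so $q-a_D\le\frac65\varepsilon q$. On the other hand, if $q\ge20m$, then Lemma 5.1 and (4) give
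$$q-a_D\ge(q-4m)(1-e^{-3\varepsilon})>\tfrac45q\cdot\tfrac32\varepsilon=\tfrac65\varepsilon q.$$
Here we used $1-e^{-3\varepsilon}>\frac32\varepsilon$, which holds for $0<\varepsilon\le1/2$ by concavity. This contradiction shows that $q<20m=O(1+k/\Lambda)$. $\square$

PROOF OF THEOREM 1.2(b). Use the same graph with $\varepsilon=1/2$, and discard any trees that consist of $r$ alone. If $\sigma=0$, then $\log\log\tau=O(1)$ and at most $k$ trees remain, so the claim holds.

Otherwise $\sigma=\Theta(\log\log\tau)$, and the graph has at most $\tau(1+4\sigma m)=O(\tau^2)$ nodes. The degree of $r$ gives $q\le4\sigma m$. By Lemma 5.1 and (4),
$$a_D\le4m+4\sigma m\,e^{-\sigma}\le8m.$$
The terminals of smaller depth form at most a fraction $1/(b-1)\le1/\sigma$ of $T-r$, and each lies in at most $4\sigma m$ trees. So the average over $T-r$ is at most $12m=O(k/\log\log\tau)$. $\square$

PROOF OF THEOREM 1.2(c). Let $M$ be a large integer, and put $k=M2^{\lceil\sqrt M\rceil}$. Take a root $r$ and a terminal $r'$ with $k$ common Steiner neighbors. Join $r'$ to a set $U$ of $Mk$ further Steiner nodes. For every $k$-subset of $U$, add a terminal adjacent to exactly that subset.

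This graph is $k$-element connected, and $\log n=\Theta(k\log M)$. Hence $\log\log n=\Theta(\sqrt M)$ and $k=\Theta(\log n/\log\log\log n)$.

Since $r$ has degree $k$, a rooted packing has at most $k$ trees with more than one node. Partition $U$ into $k$ classes, possibly empty, so that the nodes used by the $i$th tree are in class $i$. The $k/M$ largest classes together contain at least $k$ nodes. So some terminal has all its neighbors in these classes, and it lies in at most $k/M=O(k/(\log\log n)^2)$ trees. $\square$

## 6. CONCLUDING REMARKS

Theorem 1.1 separates the loss in packing element-disjoint trees into two terms. The term $\log(1/\varepsilon)$ is the familiar cost of covering all but an $\varepsilon$ fraction of the terminals. The term $\log\log|T|$ is the additional cost of connecting them: omissions accumulate along the way to the root, and the number of steps at which they can occur can always be kept to $O(\log|T|)$.

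Two questions remain. One is whether the algorithm can be derandomized. The other is where, between $\log n/\log\log\log n$ and $\log n$, the threshold lies for the simultaneous guarantee in Theorem 1.2(a).
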